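\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Four-Point Proof for Classification using Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Data can be classified from the signs of random linear measurements alone. Needell, Saab, and Woolf gave an algorithm for this task and bounded its success probability from below when the classes are two cones in the plane. We give a short proof of their theorem by moving the training data to its least favorable position. This leaves four training points, for which the stated bound is the exact success probability. The proof also covers non-uniform and finite training sets, and the bound tends to one exponentially fast for all angles that the theorem allows.
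\end{abstract}

\section{Introduction}

This note concerns a classifier that is told only on which side of several random hyperplanes each data point lies. In the method of Needell, Saab, and Woolf \cite{NSW17,NSW18}, each hyperplane gives every class a score, based on the training data on the same side as the test point. The class with the highest total is selected. Their main theorem bounds the probability that this choice is correct, and our aim is to prove it with almost no computation. We first fix the setting.

{\bfseries Problem Formulation.} Let $A\in\R^{m\times 2}$ have independent standard Gaussian entries. A point $y\in\R^2$ is observed through $\sign(Ay)\in\{\pm1\}^m$, whose $i$-th entry locates $y$ relative to the hyperplane (here a line through the origin) orthogonal to the $i$-th row of $A$. We are given these observations for labeled training data from two classes $G_1$ and $G_2$, and for an unlabeled test point $x\in G_1$. We want a lower bound on the probability, over $A$, that the label $\widehat b_x$ assigned to $x$ equals $1$.

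\subsection{Contribution}

We prove Theorem 1 of \cite{NSW17}, with the same hypotheses and the same bound, from one observation: \textit{moving the correct class away from $x$, and the wrong class toward $x$, never helps the classifier.} Moving both as far as the cones allow leaves a training set of four points, where the answer can be read off. This approach (i) avoids evaluating any score on the original data, and so needs no conditioning, auxiliary random variables, or estimates of sums; (ii) identifies the bound as an exact worst case, with no assumption of uniform density; and (iii) leads in a few lines to convergence as $m\to\infty$, without the extra conditions on the angles imposed in \cite{NSW17}.

\subsection{Organization}

Section \ref{sec:prior} compares our argument with earlier ones, and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:theory} states the theorem and two corollaries and then proves them. Section \ref{sec:conclude} comments on the scope of the argument.

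\subsection{Prior Work}\label{sec:prior}

The algorithm, the two-cone model, and Theorem \ref{thm:main} are due to Needell, Saab, and Woolf. Their proof in \cite{NSW17} sorts the hyperplanes into five types and conditions on the number of each type. It tabulates ten scores in terms of auxiliary uniform random variables, and it controls the resulting sums by exponential moments and estimates for the real and imaginary error functions.

To our recollection, which we have not been able to check against the text, the journal version \cite{NSW18} already dispenses with the exponential moments. It keeps the five types, the table, and the conditioning, and then bounds each summand by its worst value. This is the simplest earlier proof we know of. We therefore credit those authors with the fact that the counts alone give a deterministic lower bound on the difference of the scores. Our contribution is to reach that bound by simplifying the data before anything is computed, which also shows that it is attained.

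The method is surveyed in \cite{MNNSS19}. Molitor and Needell \cite{MN18} study an iterated version and compute its scores when each class is a single point mass. Point masses serve there as examples, whereas we use them as a worst case to which the cones reduce.

The general tools we use are standard. Moving mass to extreme positions is a familiar device in stochastic comparison. The uniform direction of a random hyperplane is the fact underlying the rounding method of Goemans and Williamson \cite{GW95}. Chernoff's method \cite{Chernoff52} is used for Corollary \ref{cor:rate} only.

\section{The Classification Algorithm}\label{sec:alg}

The theorem concerns Algorithms 1 and 2 of \cite{NSW17} with two classes and a single layer, in which case each of the $m$ hyperplanes is used exactly once. For the $i$-th hyperplane, let $P_g$ be the amount of training data from class $g$ on the same side as $x$. The score, or \textit{membership index}, that this hyperplane gives to class $g$ is
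\begin{equation}\label{eq:index}
r(i,g)=\frac{P_g}{P_1+P_2}\cdot\frac{|P_1-P_2|}{P_1+P_2},\qquad g=1,2.
\end{equation}
In everything below, the side of $x$ almost surely contains at least half of the data from class 1, so the denominators are positive. The label $\widehat b_x$ is the class with the larger total $\sum_{i=1}^m r(i,g)$. We count a tie as an error, so our lower bounds hold under any rule for breaking ties.

We call $r(i,1)-r(i,2)$ the \textit{vote} of the $i$-th hyperplane. Thus $\widehat b_x=1$ exactly when the sum of the votes is positive.

\section{Theoretical Analysis for Two Cones}\label{sec:theory}

\subsection{Main Results}

Following \cite{NSW17}, let $G_1$ and $G_2$ be disjoint cones in $\R^2$ with angular measures $A_1,A_2>0$, separated by an angle $A_{12}$. The test point $x$ divides $G_1$ into an angle $\theta_1$ on the side facing $G_2$ and an angle $\theta_2$ on the other side. The training data has \textit{uniform density} if the amount in any sector of $G_1$ or $G_2$ is the angular measure of that sector, up to a common constant factor.

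\begin{theorem}[Needell, Saab, and Woolf]\label{thm:main}
Assume that the training data has uniform density, that $A_1=A_2$ and $\theta_1=\theta_2$, and that $A_1+A_2+A_{12}\le\pi$. Then the single-layer classifier with $m$ independent Gaussian hyperplanes satisfies
\begin{align}
\Prob[\widehat b_x=1]\ \ge\ 1-
\sum_{\substack{j+k_{1,\theta_1}+k_{1,\theta_2}+k_2+k=m\\ k_{1,\theta_2}\ge 9(j+k_{1,\theta_1})}}
&\binom{m}{j,k_{1,\theta_1},k_{1,\theta_2},k_2,k}
\left(\frac{A_{12}}{\pi}\right)^{j}
\left(\frac{A_1}{2\pi}\right)^{k_{1,\theta_1}+k_{1,\theta_2}}\notag\\
&\times\left(\frac{A_1}{\pi}\right)^{k_2}
\left(\frac{\pi-2A_1-A_{12}}{\pi}\right)^{k},\label{eq:main}
\end{align}
where the five indices run over nonnegative integers.
\end{theorem}

Two consequences follow from the proof. Call the training data \textit{balanced} if both classes contain the same positive amount, and the data of class 1 splits into two equal parts, one in each closed half of $G_1$. Such data may be a finite set or may be given by a non-uniform density. Corollary \ref{cor:sharp} says that \eqref{eq:main} is the best possible bound for balanced data. Corollary \ref{cor:rate} contains both Corollaries 1 and 2 of \cite{NSW17}.

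\begin{cor}\label{cor:sharp}
Theorem \ref{thm:main} remains true for any balanced training data. Equality holds in \eqref{eq:main} for the set of four points in which class 1 has one point on each edge of $G_1$, and class 2 has two points on the edge of $G_2$ facing $G_1$.
\end{cor}

\begin{cor}\label{cor:rate}
In the setting of Theorem \ref{thm:main} or Corollary \ref{cor:sharp},
\[
\Prob[\widehat b_x=1]\ \ge\ 1-\exp\left(-\frac{(A_1+2A_{12})\,m}{4\pi}\right).
\]
In particular, $\Prob[\widehat b_x=1]\to1$ as $m\to\infty$.
\end{cor}

\subsection{Proof of Main Results}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Describe points by their polar angles, with axis and orientation chosen so that
\[
G_1=[0,A_1],\qquad x=A_1/2,\qquad G_2=[A_1+A_{12},\,2A_1+A_{12}]\subset[0,\pi].
\]
By rotation invariance of the Gaussian distribution, the hyperplanes cut $[0,\pi]$ at independent uniform points $\phi_1,\dots,\phi_m$. By \eqref{eq:index}, the vote of a hyperplane is $(2w-1)|2w-1|$, where $w=P_1/(P_1+P_2)$ is the share of class 1 on the side of $x$. This is an increasing function of $w$.

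Now push the data in the two halves of $G_1$ away from $x$, to the endpoints $0$ and $A_1$, and pull all the data in $G_2$ toward $x$, to the endpoint $A_1+A_{12}$. For every cut, the side of $x$ is an interval containing $x$, so it can only lose data from class 1 and gain data from class 2. Hence no vote increases. The data now sits at $0$, $A_1$, and $A_1+A_{12}$ in the proportions $1:1:2$, and we read off the new votes:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
\text{position of }\phi_i & (0,\,A_1/2) & (A_1/2,\,A_1+A_{12}) & (A_1+A_{12},\,\pi)\\ \hline
\text{share } w & 1/3 & 1 & 1/2\\
\text{vote} & -1/9 & 1 & 0
\end{array}
\]
If $K$ cuts fall in the first interval and $J$ in the second, the new votes almost surely sum to $J-K/9$. The original votes sum to at least this much, so
\begin{equation}\label{eq:KJ}
\Prob[\widehat b_x=1]\ \ge\ 1-\Prob[K\ge 9J].
\end{equation}

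This is \eqref{eq:main}. Indeed, divide $[0,\pi]$ into consecutive intervals of lengths $A_1/2$, $A_1/2$, $A_{12}$, $A_1$, and $\pi-2A_1-A_{12}$. The summand in \eqref{eq:main} is the multinomial probability that these receive $k_{1,\theta_2}$, $k_{1,\theta_1}$, $j$, $k_2$, and $k$ cuts, respectively, in which case $K=k_{1,\theta_2}$ and $J=j+k_{1,\theta_1}$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
Uniform density was used above only to obtain the proportions $1:1:2$, and any balanced data gives the same proportions. For the four-point set, the move changes nothing. Its votes therefore sum to exactly $J-K/9$, and \eqref{eq:KJ} is an equality.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
Each cut is counted by $J$ with probability $p=(A_1+2A_{12})/(2\pi)$, by $K$ with probability $q=A_1/(2\pi)\le p$, and otherwise by neither. Markov's inequality, independence, and $(4/5)^9<1/4$ give
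\[
\Prob[K\ge 9J]\le\mathbb{E}\left[(5/4)^{K-9J}\right]
=\left(1+\frac q4-p\left(1-(4/5)^9\right)\right)^m
\le\left(1-\frac p2\right)^m\le e^{-pm/2}.
\]
The claim now follows from \eqref{eq:KJ}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclude}

We have shown that the bound of Needell, Saab, and Woolf is the success probability of their algorithm on four training points, and that every balanced training set does at least as well. This explains the constant $9$: at worst the correct class is outnumbered two to one, which costs $(1/3)^2$ of a vote. The reduction uses only that a vote increases with the share of the correct class, so it applies to any other membership index with this property. It does rely on the ordering of directions in a half-plane, and we do not address the worst case in higher dimensions or for more than two classes.

\begin{thebibliography}{9}

\bibitem{Chernoff52}
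Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{GW95}
Michel X. Goemans and David P. Williamson.
\newblock Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\newblock {\em Journal of the ACM}, 42(6):1115--1145, 1995.

\bibitem{MN18}
Denali Molitor and Deanna Needell.
\newblock An iterative method for classification of binary data.
\newblock {\em arXiv preprint arXiv:1809.03041}, 2018.

\bibitem{MNNSS19}
Denali Molitor, Deanna Needell, Aaron Nelson, Rayan Saab, and Palina Salanevich.
\newblock Classification scheme for binary data with extensions.
\newblock In {\em Compressed Sensing and Its Applications}. Birkh\"auser, 2019.

\bibitem{NSW17}
Deanna Needell, Rayan Saab, and Tina Woolf.
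\newblock Simple classification using binary data.
\newblock {\em arXiv preprint arXiv:1707.01945}, 2017.

\bibitem{NSW18}
Deanna Needell, Rayan Saab, and Tina Woolf.
\newblock Simple classification using binary data.
\newblock {\em Journal of Machine Learning Research}, 19(61):1--30, 2018.

\end{thebibliography}

\end{document}
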